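# Location-Aided Spectrum Recovery via One Product Bound: A Short Proof for Conditionally Independent Reports

Claude

*Autonomous unpublished manuscript*

*Abstract*—We revisit the main theorem of Lin, Zhang and Ying on Waze-inspired spectrum discovery, in which $M=\Theta(N)$ smartphones each sense $K$ of $N$ channels and the cloud fuses nearby reports. The theorem says that all channel states are recovered when $K\Delta^2=\omega(\log N)$, where $\Delta$ is the guaranteed bias of a neighbor's report. We give a complete proof from one elementary identity and a union bound. It does not count neighbors, separate sensed from unsensed channels, or cite a concentration theorem. We make explicit the conditions that the original leaves implicit: positive bias, neighborhoods of constant probability, conditional independence of the neighbors, and a mild relation between the two detector error rates, which every fixed or balanced detector satisfies. We also identify a limit of the theorem. With uniform locations, a fixed fusion radius and $K=o(N^{1/4})$, the method asymptotically recovers only matrices whose rows are all equal.

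## I. INTRODUCTION

Dynamic spectrum sharing depends on knowing which channels are idle at which places. Smartphones are numerous enough to collect this knowledge, much as drivers collect traffic information for Waze. Each phone, however, observes few channels, and its observations are noisy.

Lin, Zhang and Ying [1] formulate this task as the recovery of a matrix indexed by phones and channels. Their guarantee for similarity-based collaborative filtering needs $\omega(\sqrt{N\log N})$ sensed channels per phone. Their main result, [1, Proposition 2], lowers this to $\omega(\log N)$ by selecting neighbors according to location. Its proof is sketched through a reduction between sampling models, a lemma on majority voting that is stated without proof, and a generalized Chernoff bound.

These steps can all be avoided. Once a positive factor is cleared, the two fusion rules of [1] become the sign of one sum with deterministic weights. A phone that is far away, or that did not sense the channel, contributes zero. The classical exponential moment method then reduces to the identity

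$$\frac{1+t}{2}\cdot\frac{1}{1+t}+\frac{1-t}{2}\cdot(1+t)=1-\frac{t^2}{2}. \tag{1}$$

This paper makes three contributions.

- *A short proof of matrix recovery*: We prove [1, Proposition 2] for the same algorithm and the same condition on $K$, with its implicit hypotheses (positive bias and Assumptions 1 and 2 below) written out. The error rates may be unequal and may vary with $N$.
- *A bound in the finite case*: Under positive bias and Assumption 1, the argument bounds the error probability of an entry for every $M$, $N$ and $K$.
- *The role of the hypotheses*: We show why the implicit hypotheses are needed. We also show that, for large $N$, conditional independence cannot hold around all phones at once in the exact spatial model of [1]. Our proof uses only two inequalities from that model, and these are compatible with independence.

Section II sets up the model, and Section III states the recovery guarantee. Section IV examines the hypotheses, Section V discusses earlier work, and Section VI concludes. Complete proofs are in the Appendix. We do not treat Propositions 1 and 3 of [1].

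## II. SYSTEM MODEL

There are $N$ channels and $M$ phones. Phone $u$ has a random location $x_u$ in a $D\times D$ square, and $d_{uv}=\|x_u-x_v\|$.

### A. Smartphone Sensing Model

Each phone senses any given channel with probability $K/N$. The phones choose their channels independently of one another, of the locations and of the channel states. This covers both a uniformly random set of exactly $K$ channels and the Binomial model.

Given the locations, states and choices, detection errors are independent. The miss probability is $P_m>0$, the false alarm probability is $P_f>0$, and $P_e=\max(P_m,P_f)$. For the energy detector of [1], with $J\ge1$ samples per channel,

$$P_m=Q(a\sqrt J),\qquad P_f=Q(b\sqrt J). \tag{2}$$

Here $Q$ is the Gaussian tail function, $b=\tau/\sigma_u^2-1$ and $a=(\gamma-b)/\sqrt{2\gamma+1}$, for threshold $\tau$, noise power $\sigma_u^2$ and signal power $\gamma$.

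### B. Matrix Representation

- *State matrix*: $R_{un}=1$ if channel $n$ is busy at phone $u$, and $R_{un}=-1$ if it is idle.
- *Observation matrix*: $E_{un}\in\{-1,1\}$ is the report of $u$ on channel $n$, and $E_{un}=0$ if $u$ did not sense $n$.

The cloud computes an estimate $\hat R$ from $E$ and the locations.

### C. Spatial Correlation Model

Fix $D,d_0>0$ and $\epsilon\in(0,1/2)$. Define

$$d_\epsilon=d_0\log_2\frac{1}{1/2+\epsilon},\qquad \mathcal N_u=\{v\ne u: d_{uv}\le d_\epsilon\}.$$

**Assumption 1** (at the entry $(u,n)$). Conditionally on $(x_u,R_{un})$, the pairs $(x_v,R_{vn})$ with $v\neq u$ are independent, and each satisfies

$$P(v\in\mathcal N_u)\ge\kappa,\qquad P(R_{vn}=R_{un}\mid v\in\mathcal N_u)\ge\tfrac12+\epsilon, \tag{3}$$

where $\kappa>0$ is a constant.

In [1], the locations are independent and uniform. Given the locations, each state is a fair sign and

$$P(R_{un}=R_{vn})=f(d_{uv}),\qquad f(d)=\max\{2^{-d/d_0},1/2\}. \tag{4}$$

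This model implies both inequalities in (3). Every point of the area lies in a subsquare of side $\min\{D,d_\epsilon/\sqrt2\}$, so we may take $\kappa=\min\{1,d_\epsilon^2/(2D^2)\}$. For two fair signs, conditioning on one does not change the probability that they agree, and $f(d)\ge1/2+\epsilon$ for $d\le d_\epsilon$.

Independence is not listed in the model section of [1], but it is used in the proofs. Appendix B there invokes a Chernoff bound, and Appendix C treats the fused reports as i.i.d. Bernoulli variables.

## III. SPECTRUM DISCOVERY VIA ONE PRODUCT BOUND

The bias that appears in [1, Proposition 2] is

$$\Delta=2\epsilon(1-P_f-P_m)-|P_m-P_f|.$$

We assume $\Delta>0$ in this section. Then $|P_m-P_f|<1-P_f-P_m$, so $P_e<1/2$.

### A. Location-aided Data Fusion as a Single Sum

Let $\mathcal S_{un}$ be the set of phones in $\mathcal N_u$ that sensed channel $n$. The method of [1] declares a sensed entry busy when

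$$\lambda E_{un}+\frac{1-\lambda}{|\mathcal S_{un}|}\sum_{v\in\mathcal S_{un}}E_{vn}\ge0,\qquad \lambda=\frac1{1+\alpha|\mathcal S_{un}|}.$$

For an unsensed entry it takes a majority vote in $\mathcal S_{un}$. We read an empty average as zero. Put $w=1/\alpha$. Since $1-\lambda=\alpha\lambda|\mathcal S_{un}|$, both rules are

$$\hat R_{un}=1\iff T_{un}:=wE_{un}+\sum_{v\in\mathcal N_u}E_{vn}\ge0. \tag{5}$$

The weight chosen in [1] can be written as

$$w=\frac{(1-\mu^2)L}{2|\mu|},\qquad \mu=P_f-P_m+2\epsilon(1-P_f-P_m).$$

The logarithm $L$ appears there as $\log\frac{1-P_m}{1-P_m}$, which gives $w=0$. The intended value is presumably $L=\log\frac{1-P_m}{P_m}$. Because $\Delta\le\mu\le1$, both readings satisfy

$$0\le w\le \Delta^{-1}\log(1/P_m). \tag{6}$$

We use no other property of $w$. The nonzero weight is large when $P_m$ is tiny, even if $P_f$ is not small, so it calls for the following condition.

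**Assumption 2.** There is a constant $\theta\in(0,1]$ such that $P_f\le N P_m^{\theta}$.

This holds when $P_m=P_f$, and also when $P_m\ge N^{-O(1)}$. It holds for the detector (2) with fixed $\tau,\gamma,\sigma_u$, however $J$ varies with $N$. Indeed, $P_e<1/2$ forces $a,b>0$. The ratio $\log Q(b\sqrt J)/\log Q(a\sqrt J)$ is then positive and continuous on $[1,\infty)$, with limit $b^2/a^2$. It is therefore at least some $\theta\in(0,1]$, which gives $P_f\le P_m^\theta$.

### B. Recovery Guarantee

**Proposition 1.** *Suppose that Assumption 1 holds at $(u,n)$. For every $w\ge0$ and $0<t\le\Delta$, rule (5) satisfies*

$$P(\hat R_{un}\ne R_{un})\le\bigl[1+P_e(1+t)^w\bigr]\Bigl(1-\frac{\kappa Kt^2}{2N}\Bigr)^{M-1}. \tag{7}$$

The bound has one factor for each phone. The first comes from the report of $u$ itself. Any other phone votes with probability at least $\kappa K/N$, and by (1) each vote contributes a factor of at most $1-t^2/2$. If $u$ is also counted as its own neighbor, $w$ becomes $w+1$ and the bound at most doubles.

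Summing (7) over the entries gives the main theorem.

**Proposition 2.** *Let $M=\Theta(N)$, $\Delta>0$ and*

$$K\bigl[2\epsilon(1-P_f-P_m)-|P_m-P_f|\bigr]^2=\omega(\log N).$$

*Suppose either that $w=0$, or that (6) and Assumption 2 hold. Then, with probability $1-N^{-\omega(1)}$, rule (5) simultaneously recovers all entries at which Assumption 1 holds. In particular, if Assumption 1 holds at every entry, then $P(\hat R=R)\ge1-\delta$ for each $\delta>0$ and all large $N$.*

The proof also shows that $K\Delta^2\ge C\log N$ makes the failure probability tend to zero, for a constant $C$ that depends only on $\kappa$, $\theta$ and the bounds on $M/N$.

### C. Proof Comparison

Table I lists what becomes of each step in the original argument.

TABLE I. STEPS OF THE TWO PROOFS

| Step | Sketch in [1] | Present proof |
|---|---|---|
| Exactly $K$ channels per phone | Reduction to Binomial sampling via [3] | Not needed, as (7) involves one column |
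| Fusion rule | Two rules, normalized by the random size of $\mathcal S_{un}$ | One sum with deterministic weights |
| Majority voting | A separate lemma | Identity (1) |
| Tail estimate | Generalized Chernoff bound [4] | Markov's inequality |

## IV. LIMITS OF EXACT MATRIX RECOVERY

This section explains why the hypotheses must be written out. The proofs of Propositions 1 and 2 do not depend on it.

### A. Conditions on the Parameters

In these examples each state is a fair sign, independent of the locations.

- *The sign of $\Delta$*: The statement in [1] involves only $\Delta^2$. If $P_m=3/4$ and $P_f=1/4$, then $\Delta^2=1/4$. Yet the reports are independent of the states, so each entry is wrong with probability $1/2$.
- *The range of $\epsilon$*: If $\epsilon=0$, then $\Delta\le0$. If $\epsilon=1/2$, uniformly placed phones have no neighbors, and every unsensed entry is declared busy.
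- *Assumption 2*: Take $P_f=\epsilon$ and $P_m=e^{-N^2}$, so that $\Delta\to\epsilon(1-2\epsilon)>0$. The nonzero weight has order $N^2$ and eventually exceeds $M$. The rule then copies each phone's own reports, and a sensed idle entry is wrong with probability $\epsilon$.

### B. Conditional Independence

The following two models satisfy Assumption 1.

- *A reference phone*: Place the phones uniformly and fix $u$. Draw a fair sign $R_{un}$, and let the other states agree with it independently, with probabilities $f(d_{uv})$. Proposition 2 then applies to the whole row of $u$.
- *Hot spots*: Place the phones independently in a fixed number of regions. Each region has probability at least $\kappa$ and diameter at most $d_\epsilon$, and different regions are more than $d_\epsilon$ apart. Give each region an arbitrary fixed vector of channel states. Proposition 2 then applies to the whole matrix.

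With uniform locations, recovery of the whole matrix is much more restrictive.

**Proposition 3.** *Let the locations be independent and uniform, with $D$ and $d_\epsilon$ fixed, $M=\Theta(N)$ and $K=o(N^{1/4})$. For any conditional law of $R$ given the locations, and any $w$, rule (5) satisfies*

$$P(\hat R=R)\le P(\text{all rows of }R\text{ are equal})+o(1).$$

The reason is that two close phones with different states almost always receive the same votes.

Under (4), the rows are all equal with probability at most the constant $\mathbb E f(d_{12})<1$. Take $P_m=P_f=1/4$ and $K=\lceil\log^2N\rceil$, which meet the numerical conditions of Proposition 2. By Proposition 3, no model with uniform locations and law (4) has recovery probability tending to one. By Proposition 2, such a model therefore cannot satisfy Assumption 1 at every entry when $N$ is large.

Thus the exact spatial model of [1] conflicts with the independence used in its proof, if that independence is imposed around all phones at once. Proposition 2 contains the implication asserted in [1] under those hypotheses. Because it needs only (3) in place of (4), it also applies to consistent models such as the two above.

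## V. RELATED WORK

*Spectrum discovery and collaborative filtering*: The model, the algorithm and the recovery condition are due to Lin, Zhang and Ying [1]. We have not been able to consult their later journal article [2], so all comparisons refer to [1]. Barman and Dabeer [5] analyzed voting among similar users in a clustered model, and noted that side information such as location would help to find neighbors. Zhu, Wu, Ying and Srikant [6] treated users with unequal numbers of observations.

*Majority voting*: The exponential moment method is classical [7], and the base $1+t$ is the usual one in multiplicative Chernoff bounds [8]. We claim no new concentration technique. Li and Yu [9] gave Hoeffding-type and Bernstein-type bounds for weighted voting with missing labels. Their Bernstein-type bound offers another route for unsensed entries, but its exponent deteriorates with the largest weight, which is unbounded here. Gao, Lu and Zhou [10] obtained the exact exponent of unweighted voting by optimizing an exponential moment. Karge [11] did so for voters who may abstain, using the same three-valued moment as we do. These are the closest earlier calculations. The simplification here comes from reducing the algorithm to (5), replacing the optimization by (1), and keeping the weighted report as one separate factor.

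*Errors near boundaries*: Brass, Na and Shin [12] studied local majority voting in sensor fields and showed that errors persist near the boundary of an event region. Proposition 3 is a version of this effect for sparse sensing and arbitrary state matrices.

## VI. CONCLUSION

The location-aided method of [1] is a threshold test on one sum. Under positive bias and Assumptions 1 and 2, its recovery guarantee follows from identity (1) and a union bound. Under uniform placement with a fixed radius and $K=o(N^{1/4})$, exact recovery of a spatially varying matrix fails asymptotically, so bounds for a single entry or a single row are the meaningful ones in that regime.

## VII. APPENDIX

### A. Proof of Proposition 1

Condition throughout on $(x_u,R_{un})$. Put

$$X_u=R_{un}E_{un},\qquad X_v=R_{un}E_{vn}\mathbf 1(v\in\mathcal N_u)\quad(v\ne u).$$

These variables take values in $\{-1,0,1\}$, and they are independent by Assumption 1 and the sensing model. An error forces $R_{un}T_{un}=wX_u+\sum_{v\ne u}X_v\le0$. By Markov's inequality,

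$$P(\hat R_{un}\ne R_{un})\le\mathbb E\bigl[(1+t)^{-wX_u}\bigr]\prod_{v\ne u}\mathbb E\bigl[(1+t)^{-X_v}\bigr].$$

The first factor is at most $1+P_e(1+t)^w$, since $P(X_u=-1)\le P_e$.

Fix $v\ne u$. A report on a channel in state $r$ has mean $r(1-P_f-P_m)+P_f-P_m$. Hence (3) gives

$$\mathbb E[X_v\mid X_v\ne0]=(1-P_f-P_m)\,\mathbb E[R_{un}R_{vn}\mid v\in\mathcal N_u]+R_{un}(P_f-P_m)\ge\Delta\ge t.$$

So a nonzero $X_v$ equals $-1$ with probability at most $(1-t)/2$. By (1),

$$\mathbb E\bigl[(1+t)^{-X_v}\mid X_v\ne0\bigr]\le1-t^2/2.$$

Since $P(X_v\ne0)\ge\kappa K/N$, the factor of $v$ is at most $1-\kappa Kt^2/(2N)$. Multiplying the factors and averaging over $(x_u,R_{un})$ gives (7). ∎

### B. Proof of Proposition 2

Take $t=\theta\Delta$, with $\theta=1$ if $w=0$. Then $P_e(1+t)^w\le N$. This is clear if $w=0$, and otherwise (6) and Assumption 2 give $P_e(1+t)^w\le P_ee^{tw}\le P_eP_m^{-\theta}\le N$. Summing (7) over at most $MN$ entries bounds the failure probability by

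$$MN(N+1)\exp\Bigl(-\frac{\kappa\theta^2(M-1)}{2N}\,K\Delta^2\Bigr)=N^{-\omega(1)}.\qquad∎$$

### C. Proof of Proposition 3

Let $g=\lceil M^{1/4}\rceil$, and cut the square into $g^2$ cells of side $h=D/g$. The *ring* of a cell with center $z$ is the set of points $x$ with $\bigl|\,\|x-z\|-d_\epsilon\bigr|\le2h$. Its area is $O(h)$, so a given phone lies in it with probability at most $c/g$, for a constant $c>0$.

By Chebyshev's inequality, a ring holds more than $2cM/g$ phones with probability at most $g/(cM)$. A cell is empty with probability at most $e^{-M/g^2}$. Both bounds are $o(g^{-2})$. Thus, with probability $1-o(1)$, every cell is occupied and every ring holds at most $2cM/g$ phones.

Condition on such locations and on a matrix $R$ that has a nonconstant column $n$. The grid is connected and all cells are occupied. Hence there are phones $u,v$ with $R_{un}\ne R_{vn}$ in the same cell or in two cells that share a side. Both lie within $2h$ of the center of the cell of $u$. By the triangle inequality, any third phone that is a neighbor of exactly one of them lies in the ring of that cell.

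The choice of sensed channels is independent of the conditioning. So the probability that $u$, $v$ or some phone in this ring senses $n$ is at most

$$\Bigl(2+\frac{2cM}{g}\Bigr)\frac KN=O(KN^{-1/4})=o(1).$$

If none of them senses $n$, then $T_{un}=T_{vn}$. The two estimates coincide, and one of them is wrong. Therefore the probability that $\hat R=R$ while $R$ has a nonconstant column is $o(1)$. ∎
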